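\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{thmtools,thm-restate}
\usepackage[boxed,linesnumbered]{algorithm2e}

\newcommand{\FI}{\mathrm{FI}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\mathrm{supp}}

\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Lemma,numberlike=thm]{lem}
\declaretheorem[name=Proposition,numberlike=thm]{prop}

\begin{document}

\title{Correctness of LSH-Apriori from a Single Chain of Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
LSH-Apriori is a randomized algorithm for frequent itemset mining, due to
Bera and Pratap. They proved that it misses a frequent itemset of size $l$
with probability at most $2^l\delta$, where $\delta$ is the error
probability of a hash query. Their proof accounts for every subset of the
itemset. We give a simpler proof that follows one chain of $l-1$ queries.
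It also lowers the bound to $(l-1)\delta$, or to $\binom{l}{2}\delta$ if
the query guarantee holds only for one pair of itemsets at a time.
\end{abstract}

\section{Introduction}\label{sec:intro}

The goal of \emph{frequent itemset mining} is to list the sets of items that
occur together in at least a $\theta$-fraction of the transactions of a
database. The Apriori algorithm~\cite{AS94} builds these sets in order of
size. It joins pairs of frequent sets that it has already found, and tests
each union against the database. Many of these tests may be spent on unions
that turn out to be infrequent.

Bera and Pratap~\cite{BP16} use locality-sensitive hashing (LSH) to select
the pairs to be joined. In their algorithm, LSH-Apriori, each itemset makes
a query for suitable partners, and a query errs with probability at most
$\delta$. An error at one level can deprive later levels of the sets they
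need. The correctness theorem~\cite[Theorem~3]{BP16} limits this damage:
every output is frequent, and a frequent itemset $X$ of size $l$ is missed
with probability at most $2^l\delta$.

\subsection{Our contribution}

We prove this theorem from one observation: \emph{a single successful query
carries all the remaining items of $X$ up one level.} The proof
in~\cite{BP16} is also short, but it considers every nonempty subset of $X$,
bounds the chance that this subset is lost although its own subsets were
found, and sums over the subset lattice. Our proof needs neither the lattice
nor the estimate for each subset. It applies the definition of a query once
per level.

The simpler argument gives a stronger result. The factor $2^l$ becomes
$l-1$ under the query guarantee defined in~\cite{BP16}. It becomes
$\binom{l}{2}$ under the weaker consequence of that guarantee on which the
original proof rests. The algorithm is unchanged, no independence between
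queries is assumed, and no lemma of~\cite{BP16} is used.

\subsection{Related work}

The closest work is~\cite{BP16}, which contains the only earlier proof of
the theorem that we know. The algorithm and its three hashing subroutines
are taken from there. They build on the work of Cohen
\emph{et al.}~\cite{Cohen01}, who used hashing to find associations without
a support threshold. Later, Pick \emph{et al.}~\cite{PHW19} used LSH for a
different task, that of estimating supports.

Joining itemsets that share a prefix is a classical idea. It is the join
step of Agrawal and Srikant~\cite{AS94}, and the ``rows'' in our proof are
Zaki's prefix classes~\cite{Zaki00}, restricted to $X$. In those papers
prefixes organize an exact search. We use them only in the analysis, to
single out the few random queries that suffice to produce $X$.

\subsection{Organization of the paper}

Section~\ref{sec:background} fixes notation. Section~\ref{sec:main} defines
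LSH-Apriori and states the theorem. Section~\ref{sec:lsh}, on which the
proof of the theorem does not depend, checks that the three hashing
subroutines meet its hypothesis. Section~\ref{sec:conclusion} concludes.
Proofs are in the Appendix, beginning with that of the theorem.

\section{Background}\label{sec:background}

\begin{center}
\begin{tabular}{|c|l||c|l|}
\hline
\multicolumn{4}{|c|}{\bf Notations}\\
\hline
$n$ & Number of transactions & $\theta$ & Support threshold, in $(0,1)$\\
\hline
$\D_k$ & Itemsets output at level $k$ & $\delta$ & Error probability, in $(0,1)$\\
\hline
$\FI(I)$ & Answer to the query $I$ & $\varepsilon$ & Hashing tolerance, in $(0,1)$\\
\hline
\end{tabular}
\end{center}

A database consists of $n$ transactions, each of which is a set of items.
The \emph{transaction vector} $v_I\in\{0,1\}^n$ of an itemset $I$ marks the
transactions that contain $I$. Their number is the \emph{support}
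$\supp(I)$, and $I$ is \emph{frequent} if $\supp(I)\ge\theta n$. Every
subset of a frequent itemset is frequent.

\subsection{Locality Sensitive Hashing}

An LSH is a random hash function under which similar vectors are more likely
to collide than dissimilar ones. Two examples appear in
Section~\ref{sec:lsh}. \emph{Bit sampling}~\cite{IM98} reads a uniformly
random coordinate, so the collision probability of two binary vectors is the
fraction of coordinates on which they agree. \emph{Min-hashing}~\cite{BCFM00}
orders the coordinates uniformly at random and returns the first one that
holds a $1$. Its collision probability for nonzero $u,v$ is the Jaccard
similarity $|u\wedge v|/|u\vee v|$, where $|\cdot|$ counts ones.

\subsection{Apriori algorithm for frequent itemset mining}

Two itemsets of size $k$ are \emph{compatible} if their union has size
$k+1$. We use Apriori in the form given in~\cite[Algorithm~1]{BP16}. Level
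$1$ outputs all frequent singletons. Level $k+1$ forms the unions of
compatible itemsets of level $k$ and outputs those that are frequent. Unlike
the original in~\cite{AS94}, this form does not discard a union because some
other subset of it is absent from level $k$.

\section{LSH-Apriori}\label{sec:main}

LSH-Apriori~\cite[Algorithm~2]{BP16} forms only the unions suggested by a
randomized subroutine. It is shown in Algorithm~\ref{alg:main}.

\begin{algorithm}[H]
$\D_1\leftarrow$ all frequent singletons; output $\D_1$\;
\For{$k=1,2,\ldots$, as long as $\D_k\neq\emptyset$}{
  Hash $\D_k$, and query each $I\in\D_k$ to obtain $\FI(I)\subseteq\D_k$\;
  $C\leftarrow\{I\cup J : I\in\D_k,\ J\in\FI(I),\ I,J\text{ compatible}\}$\;
  $\D_{k+1}\leftarrow$ the frequent members of $C$; output $\D_{k+1}$\;
}
\caption{LSH-Apriori}\label{alg:main}
\end{algorithm}

\begin{definition}
Let $I,J\in\D_k$. We call $J$ a \emph{partner} of $I$ if they are compatible
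and $I\cup J$ is frequent. The query $I$ \emph{omits} $J$ if $J$ is a
partner of $I$ and $J\notin\FI(I)$. A query that is never made omits
nothing.
\end{definition}

We consider two guarantees, with probabilities taken over the whole run.
\begin{itemize}
\item[(A)] For every itemset $I$,
  $\Pr[\text{the query $I$ omits some partner}]\le\delta$.
\item[(B)] For all itemsets $I$ and $J$,
  $\Pr[\text{the query $I$ omits $J$}]\le\delta$.
\end{itemize}
Guarantee (A) is the specification of the subroutine
in~\cite[Definition~5]{BP16}. The weaker guarantee (B) is what the proof
in~\cite{BP16} uses. If the subroutine meets either bound on every fixed
input $\D_k$, then the same bound holds for the whole run, by averaging over
$\D_k$.

\begin{restatable}[Correctness]{thm}{thmmain}\label{thm:main}
Every itemset output by LSH-Apriori is frequent. A frequent itemset $X$ of
size $l\ge1$ is missed with probability at most $(l-1)\delta$ under
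\textup{(A)}, and at most $\binom{l}{2}\delta$ under \textup{(B)}. In both
cases the probability is at most $2^l\delta$.
\end{restatable}

This contains~\cite[Theorem~3]{BP16}.\footnote{The first sentence of that
theorem has ``$\theta$-infrequent'' as a misprint for
``$\theta$-frequent''.} The proof is in the Appendix, and the case
$X=\{a,b,c,d\}$ already shows all of it. Joining the boxed itemset with the
rest of its row gives the next row, so three queries produce $X$.
\[
\begin{array}{l@{\qquad}c@{\quad}c@{\quad}c@{\quad}c}
\text{level 1:} & \boxed{a} & b          & c           & d\\[2pt]
\text{level 2:} &           & \boxed{ab} & ac          & ad\\[2pt]
\text{level 3:} &           &            & \boxed{abc} & abd\\[2pt]
\text{level 4:} &           &            &             & abcd
\end{array}
\]

Neither bound can be improved from its guarantee alone.

\begin{restatable}{prop}{propsharp}\label{prop:sharp}
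Let $l\ge2$. Each of the bounds $(l-1)\delta$ and $\binom{l}{2}\delta$, when
it is at most $1$, is attained by some subroutine that satisfies the
corresponding guarantee.
\end{restatable}

\section{FI via LSH}\label{sec:lsh}

We now check guarantee (B) for the three subroutines of~\cite{BP16}. The
calculations are standard and are included to keep the paper self-contained.
Each level uses fresh randomness, so we may fix $\D_k$.

Let $m=|\D_k|$, and let $a=\alpha n\ge\theta n$ be the largest support in
$\D_k$. Following Shrivastava and Li~\cite{SL15}, a stored itemset $J$ and a
query $I$ are padded to
\[
P(J)=v_J\,1^{a-\supp(J)}\,0^{a+\supp(J)},\qquad
Q(I)=v_I\,0^{a}\,1^{a-\supp(I)}\,0^{\supp(I)}.
\]
Both vectors have length $n+2a$ and contain $a$ ones. The added ones occupy
disjoint positions, so the vectors share exactly $s=\supp(I\cup J)$ ones and
differ in $2(a-s)$ coordinates. If $J$ is a partner of $I$, then
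$s\ge\theta n$. Their fraction of agreeing coordinates and their Jaccard
similarity therefore satisfy, respectively,
\begin{equation}\label{eq:pad}
\frac{n+2s}{n+2a}\ \ge\ p_1:=\frac{1+2\theta}{1+2\alpha},
\qquad
\frac{s}{2a-s}\ \ge\ \sigma:=\frac{\theta}{2\alpha-\theta}.
\end{equation}

\subsection{Hamming based LSH}

Set
\[
p_2=\frac{1+2(1-\varepsilon)\theta}{1+2\alpha},\qquad
\rho=\frac{1-p_1}{1-p_2}=\frac{\alpha-\theta}{\alpha-(1-\varepsilon)\theta}.
\]
The subroutine builds $L=\lceil m^\rho\ln(1/\delta)\rceil$ independent
tables. Each is keyed by $\kappa=\lfloor\log_{1/p_2}m\rfloor$ independently
sampled bits. The query $I$ scans every $J$ for which $P(J)$ collides with
$Q(I)$ in some table, and returns the partners among them.

\begin{restatable}{lem}{lemham}\label{lem:ham}
The Hamming subroutine satisfies \textup{(B)}.
\end{restatable}

Bera and Pratap also suggest an optimization, marked $(*)$ in their Hamming
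and covering subroutines, which abandons a scan after a number of fruitless
tries. We leave it out. It can violate (B), and an example at the end of the
Appendix shows that even the bound $2^l\delta$ can then fail.

\subsection{Min-hashing based LSH}

Set
\[
\omega=\frac{(1-\varepsilon)\theta}{2\alpha-(1-\varepsilon)\theta},\qquad
\eta=\frac{\alpha\varepsilon}{\alpha+(\alpha-\theta)(1-\varepsilon)},\qquad
\lambda=\Big\lceil\frac{2\ln(1/\delta)}{\omega\eta^2}\Big\rceil .
\]
The subroutine draws $\lambda$ independent min-hashes. The query $I$ returns
each compatible $J$ for which $P(J)$ and $Q(I)$ collide under at least
$(1-\eta)\sigma\lambda$ of them.

\begin{restatable}{lem}{lemmin}\label{lem:min}
The min-hashing subroutine satisfies \textup{(B)}.
\end{restatable}

\subsection{Covering LSH}

For a given radius $r$, Pagh~\cite{Pagh16} constructs a family of coordinate
projections such that any two binary vectors at Hamming distance at most $r$
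agree under at least one projection. The third subroutine uses such a family
with $r=\lfloor 2(a-\theta n)\rfloor$, and returns the partners among the
colliding itemsets. For every partner $J$ of $I$, the distance between
$P(J)$ and $Q(I)$ is $2(a-s)\le r$. Hence no query omits anything, and
Theorem~\ref{thm:main} applies with $\delta=0$.

\section{Conclusion}\label{sec:conclusion}

The correctness of LSH-Apriori for a given itemset follows from one query
per level. This view simplifies the proof and also reduces the amount of
hashing that the analysis calls for. To miss an itemset of size $l\ge2$ with
probability at most $\gamma$, it suffices to take
$\delta=\gamma/\binom{l}{2}$ rather than $\gamma/2^l$. The factor
$\ln(1/\delta)$ in $L$ and $\lambda$ then grows logarithmically in $l$
instead of linearly.

\begin{thebibliography}{9}

\bibitem{AS94}
R.~Agrawal and R.~Srikant.
Fast algorithms for mining association rules in large databases.
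In \emph{Proc.\ VLDB}, pages 487--499, 1994.

\bibitem{BP16}
D.~Bera and R.~Pratap.
Frequent-itemset mining using locality-sensitive hashing.
arXiv:1603.01682, 2016.

\bibitem{BCFM00}
A.~Z. Broder, M.~Charikar, A.~M. Frieze, and M.~Mitzenmacher.
Min-wise independent permutations.
\emph{J.\ Comput.\ Syst.\ Sci.}, 60(3):630--659, 2000.

\bibitem{Cohen01}
E.~Cohen, M.~Datar, S.~Fujiwara, A.~Gionis, P.~Indyk, R.~Motwani,
J.~D. Ullman, and C.~Yang.
Finding interesting associations without support pruning.
\emph{IEEE Trans.\ Knowl.\ Data Eng.}, 13(1):64--78, 2001.

\bibitem{IM98}
P.~Indyk and R.~Motwani.
Approximate nearest neighbors: Towards removing the curse of dimensionality.
In \emph{Proc.\ STOC}, pages 604--613, 1998.

\bibitem{Pagh16}
R.~Pagh.
Locality-sensitive hashing without false negatives.
In \emph{Proc.\ SODA}, pages 1--9, 2016.

\bibitem{PHW19}
A.~Pick, T.~Horv\'ath, and S.~Wrobel.
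Support estimation in frequent itemset mining by locality sensitive hashing.
In \emph{Proc.\ LWDA}, 2019.

\bibitem{SL15}
A.~Shrivastava and P.~Li.
Asymmetric minwise hashing for indexing binary inner products and set
containment.
In \emph{Proc.\ WWW}, pages 981--991, 2015.

\bibitem{Zaki00}
M.~J. Zaki.
Scalable algorithms for association mining.
\emph{IEEE Trans.\ Knowl.\ Data Eng.}, 12(3):372--390, 2000.

\end{thebibliography}

\newpage
\section*{Appendix}

\thmmain*
\begin{proof}
The algorithm checks the support of every itemset that it outputs, which
gives the first claim.

Write $X=\{x_1,\ldots,x_l\}$ and $S_k=\{x_1,\ldots,x_k\}$. Let
\emph{row $k$} consist of the sets $S_{k-1}\cup\{x_j\}$ for $k\le j\le l$.
These are subsets of $X$, so they are frequent. Row $1$ is always output,
and row $l$ is $X$ alone.

Suppose that row $k<l$ is output. Its first member is $S_k$. The other $l-k$
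members are partners of $S_k$, and their unions with $S_k$ are exactly row
$k+1$. So row $k+1$ is output unless the query $S_k$ omits one of these
$l-k$ sets.

Thus $X$ is missed only if such an omission occurs for some
$k\in\{1,\ldots,l-1\}$. For each $k$, this has probability at most $\delta$
under (A) and at most $(l-k)\delta$ under (B). Adding over $k$ gives
$(l-1)\delta$ and $\binom{l}{2}\delta$, and $l-1\le\binom{l}{2}\le 2^l$.
\qed
\end{proof}

\medskip
\noindent The rest of the Appendix concerns the supplementary statements.

\propsharp*
\begin{proof}
Let every transaction equal $X$, where $|X|=l$. Both subroutines below make
one random choice before the run, and return all partners except as stated.

For (A), choose at most one $k\in\{1,\ldots,l-1\}$, each with probability
$\delta$, and let all queries of size $k$ return nothing. A given query errs
only if its size is chosen, so (A) holds. The set $X$ is missed exactly when
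some $k$ is chosen, which has probability $(l-1)\delta$.

For (B), choose at most one pair $\{x,y\}\subseteq X$, each with probability
$\delta$, and let each query $I$ omit any partner $J$ whose symmetric
difference with $I$ is $\{x,y\}$. For fixed $I$ and $J$ this has probability
at most $\delta$, so (B) holds. Suppose that $\{x,y\}$ is chosen. A smallest
output $Y$ containing both $x$ and $y$ would have to come from joining
$Y\setminus\{x\}$ with $Y\setminus\{y\}$, and that join is never made. So
$X$ is missed exactly when some pair is chosen, which has probability
$\binom{l}{2}\delta$.
\qed
\end{proof}

\lemham*
\begin{proof}
We have $0\le\rho<1$, so the weighted AM--GM inequality gives
$p_1=(1-\rho)+\rho p_2\ge p_2^{\rho}$. By~\eqref{eq:pad}, a given partner
collides with the query in one table with probability at least
$p_1^{\kappa}\ge p_2^{\rho\kappa}\ge m^{-\rho}$. It therefore escapes all
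$L$ tables with probability at most $\exp(-Lm^{-\rho})\le\delta$.
\qed
\end{proof}

\lemmin*
\begin{proof}
The number $Z$ of min-hashes under which a given partner collides with the
query is binomial. By~\eqref{eq:pad},
$\E Z\ge\sigma\lambda\ge\omega\lambda$. Since $0<\eta<1$, the Chernoff bound
gives
\[
\Pr[Z<(1-\eta)\sigma\lambda]\ \le\ \Pr[Z<(1-\eta)\E Z]
\ \le\ e^{-\eta^2\E Z/2}\ \le\ \delta ,
\]
as required.
\qed
\end{proof}

\paragraph{Why the optimization $(*)$ is left out.}
In the Hamming subroutine, $(*)$ stops a scan if its first $L/\delta$ tries
find no partner. The order of the scan is not specified. Take $\theta=1/2$,
$\delta<1/4$ and $n$ even. Let items $x$ and $y$ occur in the same $n/2$
transactions. Add $N$ decoy items with a common transaction vector, obtained
from $v_{\{x\}}$ by moving a single $1$. No decoy is a partner of $\{x\}$ or
of $\{y\}$.

At level $1$ we have $\alpha=\theta$, so $L=\lceil\ln(1/\delta)\rceil$. Fix
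$N>\lceil L/\delta\rceil$; then $\kappa$ does not depend on $n$. The padded
decoys differ from $Q(\{x\})=Q(\{y\})$ in $2$ of $2n$ coordinates, so with
probability at least $1-\kappa/n$ they all collide with both queries in the
first table. If the decoys are scanned first, both queries stop early and
the frequent set $\{x,y\}$ is missed. For large $n$, this has probability
greater than $2^2\delta$.

\end{document}
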